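# How Much Is a Warm Start Worth for Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Nash equilibrium (NE) approximator can be used to warm-start a classical solver. We determine the worst-case value of such a warm start, including the leading constant. Suppose that the prediction for an $n$-player game is within total variation distance $\eta$ of some NE, for each player. We show that an $((n-1)^2\eta^2+\gamma)$-NE can then be computed in polynomial time, for every fixed $\gamma>0$. Conversely, there is a constant $c_n$ such that reaching loss $(1-c_n\eta)(n-1)^2\eta^2$ is as hard as computing a $5(n-1)^2\eta^2$-NE of an arbitrary bimatrix game with no prediction. Hence, unless bimatrix games have a polynomial-time approximation scheme, the optimal polynomial-time loss is $(1-o(1))(n-1)^2\eta^2$ as $\eta\to0$. The lower bound rests on a gap amplification theorem for approximate NE that does not use the PCP theorem.

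## 1 Introduction

Computing a Nash equilibrium (NE) is PPAD-complete even for two players (Chen et al., 2009), so much work has gone into $\epsilon$-approximate equilibria ($\epsilon$-NE). The best constant $\epsilon$ reachable in polynomial time is unknown. For bimatrix games it is below $0.31$ (Li and Li, 2026), and it is positive under the Exponential Time Hypothesis (ETH) for PPAD (Rubinstein, 2016).

When many similar games must be solved, one can learn to predict their equilibria. Duan et al. (2021) prove that NE approximators are agnostic PAC learnable. They also show by experiment that the predictions are useful starting points for classical solvers. This raises a theoretical question: *given a prediction of a certain accuracy, how good an equilibrium can any efficient solver guarantee?*

Their Lipschitz lemma shows that a prediction at distance $\eta$ from an NE has loss $O(\eta)$. One could hope for much more. If a solver behaved like Newton's method, a sufficiently small constant $\eta$ would let it reach any desired accuracy.

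We show that the error can be squared, and that nothing more is possible. Let $\eta_i$ bound the total variation error of the prediction for player $i$, and define

$$
Q(\eta)=\max_{i}\Big(\sum_{j<l}\eta_j\eta_l+\sum_{j<l,\ j,l\ne i}\eta_j\eta_l\Big). \tag{1}
$$

For two players, $Q(\eta)=\eta_1\eta_2$. For $n$ players with equal errors, $Q=(n-1)^2\eta^2$. We give a deterministic polynomial-time algorithm with loss $Q(\eta)+\gamma$. We then prove that an algorithm with loss $(1-c_n\max_i\eta_i)Q(\eta)$ would compute a $5Q(\eta)$-NE of every bimatrix game from scratch. The lower bound therefore needs only that bimatrix games have no polynomial-time approximation scheme (PTAS). For two players this assumption is also necessary.

The lower bound is the main contribution. The solver may return any approximate NE, however far from the prediction, so both nearby and distant equilibria must be hard to find. Obtaining the exact leading constant also requires a gap of $1$ versus nearly $0$. We create this gap by a polynomial-time reduction from approximate NE itself.

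Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 states the results, Section 6 applies them to learning, and Section 7 concludes. All proofs are in Appendix A.

## 2 Related Work

**Learned solvers and warm starts.** Duan et al. (2021) and Marris et al. (2022) train equilibrium approximators. Sun et al. (2026) learn a warm start together with a rule for switching solvers. Brown and Sandholm (2016) warm-start regret minimization in zero-sum games. Guarantees in terms of prediction error are the subject of algorithms with predictions; see, for example, Dinitz et al. (2021). We know of no earlier matching upper and lower bounds for NE in terms of total variation error.

**Algorithms with guarantees.** Tsaknakis and Spirakis (2008), Deligkas et al. (2022) and Li and Li (2026) reach losses of about $0.3393$, $1/3$ and $0.30954$ in bimatrix games. They repeatedly linearize the loss, and our algorithm also uses a linearization. Daskalakis and Papadimitriou (2009) give a PTAS for bimatrix games with an NE bounded by a constant multiple of the uniform distribution, and Barman (2015) refines it. Our algorithm treats the part of an NE covered by the prediction in the same spirit. It does so with the multiplicative weights argument of Hardt and Rothblum (2010).

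**Hardness.** Rubinstein (2016) proves quasi-polynomial hardness for a small unspecified constant $\epsilon$. Golowich (2026) studies the fine-grained complexity of approximate NE and of free games. Another line of work proves hardness of finding approximate NE with high welfare (Hazan and Krauthgamer, 2011; Braverman et al., 2015). For that problem, Austrin et al. (2011) obtain a tight threshold under the planted clique assumption. Our problem places no side condition on the output.

**Techniques.** We borrow the uniformity tests of Althöfer (1994) and the bilinear formulation of Mangasarian and Stone (1964). Having two players compare large blocks of a witness comes from birthday repetition (Aaronson et al., 2014; Babichenko et al., 2016). Our clustering step is a spectral relative of weak regularity (Frieze and Kannan, 1999).

## 3 Game Theory Preliminaries

**Normal-form games.** A game has players $N=\{1,\dots,n\}$, an action space $A=A_1\times\dots\times A_n$, and utilities $u_i:A\to[0,1]$. A profile $\sigma=(\sigma_1,\dots,\sigma_n)$ consists of independent mixed strategies $\sigma_i\in\Delta A_i$, and $u_i(\sigma)$ denotes expected utility. We write a bimatrix game as a pair $(R,C)$ of $k\times k$ matrices with $k\ge2$, duplicating actions if necessary.

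**Approximate equilibrium.** The regret of player $i$ is $\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma)$. The Nash approximation loss is the largest regret:

$$
\operatorname{NashApr}(\sigma,u)=\max_{i\in N}\max_{a_i\in A_i}\big[u_i(a_i,\sigma_{-i})-u_i(\sigma)\big].
$$

An $\epsilon$-NE is a profile with loss at most $\epsilon$, and an NE is a profile with loss zero. We write $d_{\rm TV}(p,p')=\frac12\|p-p'\|_1$. Inequalities between vectors are coordinatewise.

## 4 Warm-Start Framework

Games and predictions are given as explicit tables of rational numbers. The number of players and all accuracy parameters are constants, while the numbers of actions grow.

**Definition 4.1 (Accurate prediction).** For $\eta\in[0,1]^n$, a profile $\hat\sigma$ is *$\eta$-accurate* if some NE $\sigma^*$ satisfies $d_{\rm TV}(\hat\sigma_i,\sigma_i^*)\le\eta_i$ for every $i$. We write $\bar\eta=\max_i\eta_i$.

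The loss of the prediction itself can be linear in its error. In matching pennies with payoffs in $\{0,1\}$, predicting $(\frac12+t,\frac12-t)$ for both players gives error $t$ and loss $t+2t^2$.

**Definition 4.2 (Cold and warm thresholds).** The problem $\mathrm{Nash}_n(\epsilon)$ asks for an $\epsilon$-NE of a given $n$-player game. The problem $\mathrm{Warm}_n(\eta,\epsilon)$ asks the same, given also a prediction that is promised to be $\eta$-accurate. Define

$$
\begin{aligned}
\epsilon_n^*&=\inf\{\epsilon>0:\mathrm{Nash}_n(\epsilon)\text{ is solvable in polynomial time}\},\\
\theta_n(\eta)&=\inf\{\epsilon>0:\mathrm{Warm}_n(\eta,\epsilon)\text{ is solvable in polynomial time}\}.
\end{aligned}
$$

By "no PTAS" we mean $\epsilon_2^*>0$. This follows from ETH for PPAD, which asserts that End-of-a-Line instances of size $s$ require time $2^{\tilde\Omega(s)}$. Indeed, Rubinstein (2016, Theorem 1.2) gives a constant $\epsilon_0>0$ such that, under this hypothesis, $\mathrm{Nash}_2(\epsilon_0)$ requires time $k^{\log^{1-o(1)}k}$.

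## 5 Theoretical Results

### 5.1 Predictions with Small Loss

We first explain why Definition 4.1 uses distance. A promise on the loss of the prediction allows no worst-case improvement at all.

**Proposition 5.1.** *Let $0<\lambda'<\lambda\le\epsilon_n^*$. No polynomial-time algorithm, given an $n$-player game and a $\lambda$-NE, always outputs a $\lambda'$-NE.*

### 5.2 Upper Bound

An equilibrium strategy splits into a part covered by the prediction and a remainder of mass at most $\eta_i$. The covered part can be guessed from a short list.

**Lemma 5.2.** *Fix an integer $K\ge2$. Given a distribution $\hat z$ on a finite set and a finite family $F$ of $[0,1]$-valued functions on that set, one can compute in polynomial time a list of distributions with the following property. For every distribution $z\le K\hat z$, some listed $\tilde z$ satisfies $|\langle f,z-\tilde z\rangle|\le1/K$ for all $f\in F$.*

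Once the covered parts are fixed, the deviation gains are nonlinear only through terms involving two or more remainders.

**Lemma 5.3.** *Fix $\eta\in[0,1]^n$ and a profile $z$. For a profile $p$, put $\sigma_i^p=(1-\eta_i)z_i+\eta_ip_i$. One linear program of polynomial size finds $p$ with*

$$
\operatorname{NashApr}(\sigma^p,u)\le\min_{p'}\operatorname{NashApr}(\sigma^{p'},u)+Q(\eta).
$$

> **Algorithm 1: $\mathrm{Refine}_K$**
>
> **Input:** a game $u$ and a prediction $\hat\sigma$.
>
> 1. For each $i$, apply Lemma 5.2 to $\hat\sigma_i$ and $F_i=\{u_j(\cdot,a_{-i}):j\in N,\ a_{-i}\in A_{-i}\}$. Call the list $Z_i$.
> 2. For each $\eta'\in\{0,\frac1K,\dots,1\}^n$ and $z\in Z_1\times\dots\times Z_n$, solve the program of Lemma 5.3 and record $\sigma^p$.
> 3. Return a profile of least loss among $\hat\sigma$ and the recorded profiles.

**Theorem 5.4 (Upper bound).** *For fixed $n$ and $K$, Algorithm 1 runs in polynomial time. Its output $\sigma$ satisfies the following for every profile $\sigma^*$.*

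*(a) If $d_{\rm TV}(\hat\sigma_i,\sigma^*_i)\le\eta_i$ for all $i$, then*

$$
\operatorname{NashApr}(\sigma,u)\le\operatorname{NashApr}(\sigma^*,u)+Q(\eta)+2n^2/K.
$$

*(b) If $\sigma_i^*\le K\hat\sigma_i$ for all $i$, then $\operatorname{NashApr}(\sigma,u)\le\operatorname{NashApr}(\sigma^*,u)+2n/K$.*

Part (a) gives $\theta_n(\eta)\le Q(\eta)$, and the algorithm does not need to know $\eta$. Part (b) is a version of the PTAS of Daskalakis and Papadimitriou (2009). We record it because the lower bound uses it as a decoder.

**Remark 5.5.** For bimatrix games with $\eta$ known, an ordinary Newton step already has quadratic error. Within the promised distances, $(x-\hat x)^\top R(y-\hat y)$ and its analogue for $C$ have absolute value at most $2\eta_1\eta_2$. Dropping them gives a linear program with guarantee $4\eta_1\eta_2$. The enumeration in Algorithm 1 removes the factor $4$.

### 5.3 Gap Amplification

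To match Lemma 5.3, we need interactions that equal $1$ at a hidden equilibrium but are nearly $0$ at every admissible point that is easy to find.

**Definition 5.6 (Verifier).** A *verifier* consists of a finite set $B$ of messages, a predicate $V:B\times B\to\{0,1\}$, and a finite set $\mathcal T$ of tests $\tau:B\to[-1,1]$. For $p,r\in\Delta B$, let

$$
V(p,r)=\sum_{b,b'}p(b)r(b')V(b,b'),\qquad
\operatorname{viol}(p)=\max\Big\{0,\ \max_{\tau\in\mathcal T}\langle\tau,p\rangle\Big\}.
$$

**Theorem 5.7 (Gap amplification).** *Fix $\epsilon,\delta\in(0,1)$. From a bimatrix game $(R,C)$ one can construct, in polynomial time, a constant number of explicitly listed verifiers with the following properties.*

- *Completeness: at least one verifier has a distribution $p^*$ with $\operatorname{viol}(p^*)=0$ and $V(p^*,p^*)=1$.*
- *Soundness: for each verifier, an $\epsilon$-NE of $(R,C)$ can be computed in polynomial time from any $p,r\in\Delta B$ satisfying*

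$$
V(p,r)>\delta+2\operatorname{viol}(p)+2\operatorname{viol}(r). \tag{2}
$$

The coefficient $2$ in (2) does not depend on $\epsilon$ or $\delta$. This lets us enforce the tests with bounded payoffs, even though messages will be played with small probability.

### 5.4 Matching Lower Bound

**Theorem 5.8 (Lower bound).** *For every $n\ge2$ there is a constant $c_n\ge1$ with the following property. Let $\eta$ be rational, with $Q(\eta)>0$ and $\bar\eta<1/c_n$. Then $\mathrm{Nash}_2(5Q(\eta))$ reduces in polynomial time, with a constant number of calls, to*

$$
\mathrm{Warm}_n\big(\eta,\ (1-c_n\bar\eta)Q(\eta)\big).
$$

*Every prediction used by the reduction is a pure profile.*

The prediction in the reduction is that everyone stays idle. In the nearby NE, player $i$ sends a message with probability $\eta_i$. Players can also audit one another. An approximate NE with few audits must satisfy the verifier, and one with many audits must solve $(R,C)$ directly.

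**Corollary 5.9 (The value of a warm start).** *Let $\eta\in[0,1]^n$ be rational.*

*(a) If $5Q(\eta)<\epsilon_2^*$, then*

$$
(1-c_n\bar\eta)\,Q(\eta)\le\theta_n(\eta)\le Q(\eta).
$$

*(b) Without any assumption, $\theta_2(\eta)=\Theta(\min\{\eta_1\eta_2,\epsilon_2^*\})$, with absolute implied constants.*

*(c) Assume ETH for PPAD, $0<5Q(\eta)\le\epsilon_0$ and $\bar\eta<1/c_n$. Then $\mathrm{Warm}_n(\eta,(1-c_n\bar\eta)Q(\eta))$ requires time $s^{\log^{1-o(1)}s}$ on inputs of size $s$.*

Thus, if there is no PTAS, the warm threshold is known asymptotically for every number of players, although no cold threshold $\epsilon_n^*$ is known. In particular, the squaring of the error cannot be iterated.

## 6 Application: Learning a Warm Start

We return to the model of Duan et al. (2021). The action space is fixed, games are drawn from an unknown distribution $\mathcal D$, and $\mathcal H$ is a class of measurable maps from games to profiles. The risk of $h$ is $L_{\mathcal D}(h)=\mathbb E_u\operatorname{NashApr}(h(u),u)$. Let $\mathcal H_r$ be a finite $r$-cover of $\mathcal H$, by measurable maps, under the distance $\sup_u\|h(u)-h'(u)\|_1$.

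Write $h^+(u)=\mathrm{Refine}_K(u,h(u))$, with ties broken lexicographically. Define the quadratic prediction error

$$
W_{\mathcal D}(h)=\mathbb E_{u\sim\mathcal D}\ \min_{\sigma^*\text{ an NE of }u}Q\big((d_{\rm TV}(h(u)_i,\sigma_i^*))_{i\in N}\big).
$$

**Corollary 6.1.** *Let $h_S\in\mathcal H_r$ minimize the average loss of $h^+$ on a sample $S$ of $m$ independent games. With probability at least $1-\delta$,*

$$
L_{\mathcal D}(h_S^+)\le\inf_{h\in\mathcal H}W_{\mathcal D}(h)+nr+\frac{2n^2}{K}+\sqrt{\frac{2\ln(2|\mathcal H_r|/\delta)}{m}}.
$$

The benchmark refers to distances from exact equilibria, yet training uses no equilibrium labels. For bimatrix games the benchmark is the expected product of the two errors. A good prediction for one player therefore compensates for a poor prediction for the other.

## 7 Conclusion

Unless bimatrix games have a PTAS, a warm start with error $\eta$ is worth a polynomial-time loss of $(1-o(1))(n-1)^2\eta^2$. The result concerns worst-case complexity, and the polynomials in our algorithm and reduction have large degree. We have not determined the lower-order terms of $\theta_n$, or its exact value for large errors.

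## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.
- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- P. Austrin, M. Braverman, E. Chlamtáč. Inapproximability of NP-complete variants of Nash equilibrium. arXiv:1104.3760, 2011.
- Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.
- S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. arXiv:1406.2296; STOC, 2015.
- M. Braverman, Y. K. Ko, O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. SODA, 2015.
- N. Brown, T. Sandholm. Strategy-based warm starting for regret minimization in games. AAAI, 2016.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
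- C. Daskalakis, C. Papadimitriou. On oblivious PTAS's for Nash equilibrium. STOC, 2009.
- A. Deligkas, M. Fasoulakis, E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. ESA, 2022.
- M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Faster matchings via learned duals. NeurIPS, 2021.
- Z. Duan, W. Huang, D. Zhang, Y. Du, J. Wang, Y. Yang, X. Deng. Is Nash equilibrium approximator learnable? arXiv:2108.07472, 2021.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- E. Hazan, R. Krauthgamer. How hard is it to approximate the best Nash equilibrium? *SIAM J. Comput.*, 2011.
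- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- D. Li, H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317, 2026.
- R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.
- O. Mangasarian, H. Stone. Two-person nonzero-sum games and quadratic programming. *J. Math. Anal. Appl.*, 1964.
- L. Marris, I. Gemp, T. Anthony, A. Tacchetti, S. Liu, K. Tuyls. Turbocharging solution concepts: Solving NEs, CEs and CCEs with neural equilibrium solvers. NeurIPS, 2022.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550; FOCS, 2016.
- Y. Sun, J. Ma, J. Peng, C. Garetto, D. Mguni. The right solver at the right time: Amortised Nash equilibrium computation. arXiv:2611.38333, 2026.
- H. Tsaknakis, P. Spirakis. An optimization approach for approximate Nash equilibria. *Internet Math.*, 2008.

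## A Omitted Proofs

### A.1 Proof of Proposition 5.1

Choose a rational $c$ with $\lambda'/\epsilon_n^*<c<\lambda/\epsilon_n^*\le1$. Since $\lambda/c>\epsilon_n^*$, we can compute a $(\lambda/c)$-NE of any game $u$ in polynomial time. This is a $\lambda$-NE of the scaled game $cu$. The supposed algorithm turns it into a $\lambda'$-NE of $cu$, which is a $(\lambda'/c)$-NE of $u$. This contradicts $\lambda'/c<\epsilon_n^*$. ∎

### A.2 Proof of Lemma 5.2

Close $F$ under $f\mapsto1-f$. An *update* by $f$ replaces a distribution $\tilde z$ by the distribution $\tilde z'$ proportional to $\tilde z\cdot(1+f/(2K))$. List all distributions obtained from $\hat z$ by at most $\lceil4K^2\ln K\rceil$ updates. For fixed $K$ this takes polynomial time.

Let $z\le K\hat z$, so that $\mathrm{KL}(z\|\hat z)\le\ln K$. Start from $\tilde z=\hat z$, and update by $f$ whenever $\langle f,z-\tilde z\rangle>1/K$. Using $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, we get

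$$
\begin{aligned}
\mathrm{KL}(z\|\tilde z)-\mathrm{KL}(z\|\tilde z')
&=\Big\langle z,\ln\Big(1+\frac f{2K}\Big)\Big\rangle-\ln\Big(1+\frac{\langle f,\tilde z\rangle}{2K}\Big)\\
&\ge\frac{\langle f,z-\tilde z\rangle}{2K}-\frac1{8K^2}>\frac1{4K^2}.
\end{aligned}
$$

The divergence is nonnegative, so the process stops at a listed distribution. Closure of $F$ gives the two-sided bound. ∎

### A.3 Proof of Lemma 5.3

Let $T\subseteq N$ contain each $j$ independently with probability $\eta_j$. Let $\omega^T$ be the profile that uses $p_j$ for $j\in T$ and $z_j$ otherwise. Define

$$
G_{i,a_i}(p)=\mathbb E_T\Big[\mathbf 1_{|T\setminus\{i\}|\le1}\,u_i(a_i,\omega^T_{-i})-\mathbf 1_{|T|\le1}\,u_i(\omega^T)-\mathbf 1_{|T|\ge2}\Big].
$$

Each term involves at most one $p_j$, so $G_{i,a_i}$ is affine. By multilinearity,

$$
u_i(a_i,\sigma^p_{-i})-u_i(\sigma^p)-G_{i,a_i}(p)
=\mathbb E_T\Big[\mathbf 1_{|T\setminus\{i\}|\ge2}\,u_i(a_i,\omega^T_{-i})+\mathbf 1_{|T|\ge2}\big(1-u_i(\omega^T)\big)\Big].
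$$

The right side lies in $[0,Q(\eta)]$ by a union bound over pairs. Hence $G=\max_{i,a_i}G_{i,a_i}$ satisfies

$$
G(p)\le\operatorname{NashApr}(\sigma^p,u)\le G(p)+Q(\eta).
$$

Minimizing $G$ is a linear program, and any minimizer has the stated property. ∎

### A.4 Proof of Theorem 5.4

The running time follows from the two lemmas.

Suppose that $\sigma_i^*=(1-\eta_i')z_i+\eta_i'p_i$ for all $i$, where $\eta'$ is on the grid and $z_i\le K\hat\sigma_i$. Replace each $z_i$ by its approximation in $Z_i$, one player at a time. Every payoff or deviation payoff that depends on $\sigma_i$ is an average of quantities $\langle f,\sigma_i\rangle$ with $f\in F_i$. Each replacement therefore changes it by at most $1/K$, and the loss changes by at most $2n/K$ in total. Lemma 5.3 gives

$$
\operatorname{NashApr}(\sigma,u)\le\operatorname{NashApr}(\sigma^*,u)+Q(\eta')+2n/K. \tag{3}
$$

Taking $\eta'=0$ proves (b).

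For (a), round each $\eta_i$ up to a grid point $\eta_i'$, and let $d_i=d_{\rm TV}(\hat\sigma_i,\sigma_i^*)$. If $\eta_i'=1$, take $z_i=\hat\sigma_i$. Otherwise $1-d_i\ge1/K$, and we take

$$
z_i=\frac{\min(\sigma_i^*,\hat\sigma_i)}{1-d_i}.
$$

In both cases $z_i$ is a distribution with $z_i\le K\hat\sigma_i$ and $(1-\eta_i')z_i\le\sigma_i^*$. The required $p_i$ therefore exists.

Each expression in the maximum in (1) is a sum of $(n-1)^2$ products. Hence $Q(\eta')\le Q(\eta)+2(n-1)^2/K$, and (3) gives (a). ∎

### A.5 Proof of Theorem 5.7

We use two known facts.

**Small supports** (Lipton et al., 2003). If $L\ge12\zeta^{-2}\ln k$, every $k\times k$ game has a $\zeta$-NE in which each strategy is the empirical distribution of a sequence of $L$ actions.

**Expanders** (Hoory et al., 2006, Section 8). For every $\lambda>0$ there is $\Delta$ with the following property. For every perfect square $L$, one can construct in time $\operatorname{poly}(L)$ a rational symmetric stochastic $L\times L$ matrix $H$, with at most $\Delta$ nonzero entries per row, whose norm on the orthogonal complement of the constants is at most $\lambda$. A power of the lazy walk on the Margulis–Gabber–Galil graph has these properties.

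Consequently, every function $g$ from $[L]$ to a Euclidean space satisfies

$$
\mathbb E_q\|(Hg)(q)-\mathbb Eg\|^2\le\lambda^2\,\mathbb E\|g\|^2, \tag{4}
$$

where the expectations are uniform. The same inequality holds for $H\otimes H$.

**Parameters.** Choose reciprocals of integers $\zeta\le\epsilon/17$ and $\kappa\le\delta/8$. Put

$$
\ell=\frac2\kappa,\quad \rho=\frac{\kappa\zeta}4,\quad D_0=(3/\rho)^{\ell/\rho^2},\quad D=(1+1/\zeta)^{D_0},\quad s=D\lceil\zeta^{-1}\ln(D/\kappa)\rceil.
$$

Then choose $\lambda>0$ so that

$$
\lambda\ell\le\rho^2,\qquad \lambda^2/\zeta^2\le\min\{\kappa/s,\ \kappa^2/4\}. \tag{5}
$$

All these numbers are constants. Let $L$ be the least perfect square that is at least $12\zeta^{-2}\ln k$. Take the corresponding matrix $H$, and write $\Gamma(q)=\{\alpha:H_{q\alpha}>0\}$.

Let $\Sigma$ be an alphabet of size $4^{2/\kappa^2}$. Construct a code $\mathrm{Enc}:[k]\to\Sigma^L$ whose distinct codewords agree in at most $\kappa^2L/2$ positions. A greedy search does this in polynomial time. Indeed, each chosen word excludes at most $2^L|\Sigma|^{L-\kappa^2L/2}=2^{-L}|\Sigma|^L$ words, and $2^L\ge k$.

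**Construction.** There is one verifier for each pair $v_1,v_2\in\{0,\zeta,\dots,1\}$. Put $t=(v_1+v_2)/2$ and $M=(R+C)/2$. A message $b=(q,I,J,\psi,P)$ consists of:

- a question $q\in[L]$;
- labelings $I,J:\Gamma(q)\to[k]$;
- a string $\psi\in\Sigma^L$;
- a set $P\subseteq[L]$ of excused questions, with $|P|\le\kappa L$.

It defines two mixed strategies,

$$
x_b=\sum_{\alpha\in\Gamma(q)}H_{q\alpha}e_{I(\alpha)},\qquad y_b=\sum_{\alpha\in\Gamma(q)}H_{q\alpha}e_{J(\alpha)}.
$$

For a second message $b'=(q',I',J',\psi',P')$, let $W(b,b')$ be the indicator that both of the following hold:

1. $\psi'(\alpha)=\mathrm{Enc}(I(\alpha))_{q'}$ for every $\alpha\in\Gamma(q)$.
2. $x_b^\top My_{b'}\ge t-3\zeta$.

Set $V(b,b')=1$ exactly when $W(b,b')=1$, or $q'\in P$, or $q\in P'$.

A *deviation* is a row or a column of the game. A message $b$ *fails* row $i$ if $(Ry_b)_i>v_1+\zeta$, and fails column $j$ if $(x_b^\top C)_j>v_2+\zeta$. The tests are:

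- $\mathbf 1[q\in U]-|U|/L$, for every $U\subseteq[L]$;
- $\mathbf 1[b\text{ fails some deviation in }E]-\kappa$, for every set $E$ of at most $s$ deviations.

There are at most $Lk^{2\Delta}(2|\Sigma|)^L$ messages and $2^L+(2k+1)^s$ tests. Since $L=O(\log k)$, the construction takes polynomial time.

**Completeness.** Take a $\zeta$-NE $(x,y)$ given by sequences $(i_\alpha)$ and $(j_\alpha)$ of length $L$. Let $v_1,v_2$ be the two best-response payoffs, rounded up to multiples of $\zeta$. Then $x^\top My\ge t-2\zeta$.

For each $q$, define a message $b_q$ with question $q$ by

$$
I(\alpha)=i_\alpha,\qquad J(\alpha)=j_\alpha,\qquad \psi(\alpha)=\mathrm{Enc}(i_\alpha)_q.
$$

Condition 1 holds for every pair $(b_q,b_{q'})$. Apply (4) for $H\otimes H$ to the function $(\alpha,\alpha')\mapsto M_{i_\alpha j_{\alpha'}}$. By Chebyshev's inequality and (5), condition 2 fails on at most a $\kappa^2/4$ fraction of the pairs.

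Call $q$ *bad* if condition 2 fails at $(b_q,b_{q'})$ for more than $\kappa L/2$ values of $q'$. At most $\kappa L/2$ questions are bad. Put all bad questions in the excused set of every $b_q$. If $q$ is not bad, also put in all its failing partners $q'$. Each excused set has size at most $\kappa L$, and now $V(b_q,b_{q'})=1$ for all $q,q'$.

Let $p^*$ be uniform on the messages $b_q$. Tests of the first kind have mean zero. For a row $i$, apply (4) to $\alpha\mapsto R_{ij_\alpha}$, whose mean is at most $v_1$. This shows that row $i$ is failed with probability at most $\lambda^2/\zeta^2\le\kappa/s$. The same holds for columns. By a union bound, tests of the second kind have nonpositive mean. Thus $\operatorname{viol}(p^*)=0$.

**Soundness.** Let $p,r$ satisfy (2), and put $\nu=\operatorname{viol}(p)+\operatorname{viol}(r)$. We delete mass from $p$ and $r$ without renormalizing, and extend $V$ and $W$ bilinearly. Deleting mass $\mu$ from either argument lowers their values by at most $\mu$.

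*Step 1: Flatten the questions.* Scale down every question of mass above $1/L$ to mass $1/L$, obtaining $p_1\le p$ and $r_1\le r$. By the tests of the first kind, the total deleted mass is at most $\nu$. Pairs with $q'\in P$ or $q\in P'$ now have mass at most $2\kappa$. Hence

$$
W(p_1,r_1)\ge V(p,r)-\nu-2\kappa.
$$

*Step 2: Restrict the labels to short lists.* For $\alpha\in[L]$, let $\Lambda_\alpha$ be the set of $i\in[k]$ for which the event

$$
\{b':\psi'(\alpha)=\mathrm{Enc}(i)_{q'}\}
$$

has $r_1$-mass at least $\kappa$. The events for two different labels intersect in mass at most $\kappa^2/2$, by the choice of the code and Step 1. If $\Lambda_\alpha$ contained $\ell$ labels, the union of their events would have mass at least $\ell\kappa-\binom\ell2\kappa^2/2>1$. Thus $|\Lambda_\alpha|<\ell$.

Delete from $p_1$ every message with $I(\alpha)\notin\Lambda_\alpha$ for some $\alpha\in\Gamma(q)$, obtaining $p_2$. Each deleted message has $W(b,r_1)<\kappa$ by condition 1. Hence

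$$
W(p_2,r_1)\ge V(p,r)-\nu-3\kappa. \tag{6}
$$

*Step 3: Cluster the messages.* Work in $L^2(r_1)$. The functions $w_i(b')=(My_{b'})_i$ have norm at most $1$. For $b$ in the support of $p_2$, put

$$
m_b=\sum_{\alpha\in\Gamma(q)}H_{q\alpha}w_{I(\alpha)},\qquad\text{so that}\qquad m_b(b')=x_b^\top My_{b'}.
$$

Define positive semidefinite operators

$$
Z_\alpha=\sum_{i\in\Lambda_\alpha}w_i\otimes w_i,\qquad \bar Z=\mathbb E_\alpha Z_\alpha,\qquad Z^q=\sum_\alpha H_{q\alpha}Z_\alpha.
$$

Each has trace at most $\ell$, and hence Hilbert–Schmidt norm at most $\ell$. By (4) and (5),

$$
\mathbb E_q\|Z^q-\bar Z\|_{\rm HS}\le\lambda\ell\le\rho^2.
$$

Let $\Pi$ project onto the span of the eigenvectors of $\bar Z$ with eigenvalue greater than $\rho^2$. Its rank is at most $\ell/\rho^2$. For a unit vector $z\in\ker\Pi$, Jensen's inequality gives

$$
\langle m_b,z\rangle^2\le\sum_{\alpha\in\Gamma(q)} H_{q\alpha}\langle w_{I(\alpha)},z\rangle^2\le\langle z,Z^qz\rangle\le\rho^2+\|Z^q-\bar Z\|_{\rm HS}.
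$$

Each question has $p_2$-mass at most $1/L$, so $\sum_bp_2(b)\|m_b-\Pi m_b\|^2\le2\rho^2$.

The unit ball of the range of $\Pi$ has a $\rho$-net of size at most $D_0$. Let $f_b$ be a net point within $\rho$ of $\Pi m_b$. By orthogonality, $\sum_bp_2(b)\|m_b-f_b\|^2\le3\rho^2$. Truncate the values of all net points to $[0,1]$, which can only decrease this sum. Cauchy–Schwarz then yields

$$
\sum_{b,b'}p_2(b)r_1(b')\,|m_b(b')-f_b(b')|\le\sqrt3\rho<\kappa\zeta/2. \tag{7}
$$

Partition the support of $p_2$ according to $f_b$. Partition the support of $r_1$ according to the values $\lfloor f(b')/\zeta\rfloor$, as $f$ ranges over the net. Each partition has at most $D$ classes. On the product of any two classes, $f_b(b')$ varies by less than $\zeta$.

*Step 4: Prune the classes.* Process each class of each partition as follows. While its mass is at least $\kappa/D$ and some deviation is failed by more than a $\zeta$ fraction of that mass, delete from the class all messages failing that deviation. If the final mass is below $\kappa/D$, delete the whole class. Call the results $p_3$ and $r_3$.

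Each round multiplies the mass of a class by less than $1-\zeta$. A class therefore undergoes at most $\lceil\zeta^{-1}\ln(D/\kappa)\rceil$ rounds, and at most $s$ deviations are used on each side.

By the tests of the second kind, the rounds delete mass at most $\operatorname{viol}(p)+\kappa$ from $p_2$ and at most $\operatorname{viol}(r)+\kappa$ from $r_1$. Small classes account for at most $\kappa$ more on each side. By (6) and (2),

$$
W(p_3,r_3)\ge V(p,r)-2\nu-7\kappa>\kappa. \tag{8}
$$

*Step 5: Find an approximate equilibrium.* Call a product of two surviving classes *high* if $f_b(b')\ge t-4\zeta$ somewhere on it. A pair with $W(b,b')=1$ outside the high products has $|m_b(b')-f_b(b')|>\zeta$. By (7), such pairs have mass at most $\kappa/2$. By (8), the high products have total mass greater than $\kappa/2$.

Using (7) again, some high product has conditional mean of $|m_b(b')-f_b(b')|$ at most $\zeta$. Throughout this product, $f_b(b')\ge t-5\zeta$. Let $x$ and $y$ be the conditional means of $x_b$ and $y_{b'}$ on its two classes. Then

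$$
x^\top My\ge t-6\zeta.
$$

In a surviving class, each deviation is failed by at most a $\zeta$ fraction of the mass. Hence $\max_i(Ry)_i\le v_1+2\zeta$ and $\max_j(x^\top C)_j\le v_2+2\zeta$. The two regrets at $(x,y)$ are nonnegative, and their sum is at most

$$
(2t+4\zeta)-2(t-6\zeta)=16\zeta.
$$

*Step 6: Compute one.* The preceding steps are needed only to prove that $(x,y)$ exists. The decoder computes $\hat x=\sum_bp(b)x_b$ and $\hat y=\sum_br(b)y_b$. Surviving classes have mass at least $\kappa/D$, so $x\le(D/\kappa)\hat x$ and $y\le(D/\kappa)\hat y$.

Run $\mathrm{Refine}_K$ on $(R,C)$ with prediction $(\hat x,\hat y)$ and a constant integer $K\ge\max\{D/\kappa,4/\zeta\}$. By Theorem 5.4(b), the output has loss at most $17\zeta\le\epsilon$. ∎

### A.6 Proof of Theorem 5.8

Constants in $O(\cdot)$ depend only on $n$. By taking $c_n$ large, we may assume that $\bar\eta$ is sufficiently small in terms of $n$. Relabel the players so that player 1 attains the maximum in (1). Then

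$$
Q:=Q(\eta)=X+2Y=O(\bar\eta^2),\qquad X=\eta_1\sum_{j>1}\eta_j,\qquad Y=\sum_{1<j<l}\eta_j\eta_l.
$$

Apply Theorem 5.7 to $(R,C)$ with $\epsilon=5Q$ and $\delta=\bar\eta$. We construct one game for each verifier $(B,V,\mathcal T)$.

**Actions.** Player $i$ has an idle action $\bot$, the messages $b\in B$, and *audits* $(j,\phi,g)$. In an audit, $j\ne i$ is a player, $\phi$ is a check on $j$, and $g\in[k]$. Player 1 has one further action $\star$. Call the audits and $\star$ *irregular*.

The *checks* on player $j$ are the following functions from $A_j$ to $[-1,1]$:

- the indicator of the irregular actions;
- the two functions $\pm(\mathbf 1_B-\eta_j)$;
- each $\tau\in\mathcal T$, extended by zero outside $B$.

An audit stores only the name of its check, so this definition is not circular.

**Utilities.** An audit $(j,\phi,g)$ pays player $i$

$$
\tfrac12+\tfrac14\phi(a_j)+\tfrac14\,\mathrm{bonus}_i(a).
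$$

If players 1 and 2 both audit, with last coordinates $g_1$ and $g_2$, their bonuses are $R_{g_1g_2}$ and $C_{g_1g_2}$. All other bonuses are zero. Each non-audit action of a player $i\ge2$ pays $\frac12$.

It remains to define the non-audit payoffs of player 1. Let $S$ be the set of players in $\{2,\dots,n\}$ who send messages. Let $\pi_0,\pi_1,\pi_2$ be the probabilities of $|S|=0$, $|S|=1$ and $|S|\ge2$ when each $j$ sends independently with probability $\eta_j$. Player 1 is paid as follows.

| Action | $S=\emptyset$ | $S=\{j\}$ | $S$ has two smallest elements $j<l$ |
|---|---|---|---|
| $\bot$ | $\frac12-\frac{\pi_2}{2\pi_0}$ | $\frac12$ | $V(a_j,a_l)$ |
| $\star$ | $\frac12+\frac{\pi_2}{2\pi_0}$ | $\frac12$ | $1-V(a_j,a_l)$ |
| $b\in B$ | $\frac12-\frac{\pi_1}{2\pi_0}$ | $V(b,a_j)$ | $\frac12$ |

Since $\pi_0\ge\frac12$, all utilities lie in $[0,1]$. The game has polynomial size. The prediction is $(\bot,\dots,\bot)$.

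**The promise holds for at least one game.** Take a verifier with $p^*$ as in the completeness statement. Let each player $i$ use $(1-\eta_i)\bot+\eta_ip^*$.

Every check has nonpositive mean, and no unilateral deviation earns a bonus. Thus audits pay at most $\frac12$. By the table, $\bot$, $\star$ and the messages in the support of $p^*$ pay player 1 exactly $\frac12$, and other messages pay at most $\frac12$. This profile is therefore an exact NE, and the prediction is $\eta$-accurate.

**Decoding.** Let $\sigma$ be a $(1-c_n\bar\eta)Q$-NE of any of the constructed games. Let $w_i$ and $s_i$ be the probabilities that player $i$ audits and sends a message, respectively. Let $p_i$ be her conditional distribution on messages, chosen arbitrarily if $s_i=0$. The largest mean of a check on player $j$ is

$$
d_j=\max\{\sigma_j(\text{irregular}),\ |s_j-\eta_j|,\ s_j\operatorname{viol}(p_j)\}.
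$$

Each player $i\ne j$ can earn at least $\frac12+d_j/4$, and her regret is at most $Q$. So if she puts probability $\omega$ on actions with expected payoff at most $\frac12+e$, then

$$
\omega\,(d_j/4-e)\le Q. \tag{9}
$$

In particular,

$$
(1-w_i)\,d_j\le4Q\qquad(i\ge2,\ j\ne i). \tag{10}
$$

*Case 1: $w_i\ge\frac12$ for some $i\ge2$.* Then $d_i\ge\frac12$. By (10), every $l\notin\{1,i\}$ has $1-w_l\le8Q$. Hence $\Pr(|S|\ge2)=O(Q)$, and $\bot$ pays player 1 at most $\frac12+O(Q)$. By (9), $\sigma_1(\bot)=O(Q)$. It follows that

$$
2d_1\ge\sigma_1(\text{irregular})+s_1-\eta_1=1-\sigma_1(\bot)-\eta_1\ge\tfrac23.
$$

Now (10) gives $1-w_l\le12Q$ for every $l\ge2$, so $S$ is empty with probability $1-O(Q)$. Since $\pi_2\le Q$, every non-audit action pays player 1 at most $\frac12+O(Q)$. By (9), $1-w_1=O(Q)$. In particular, $w_1w_2\ge\frac45$.

Let $x$ and $y$ be the distributions of $g_1$ and $g_2$, conditional on auditing. If player 1 replaces the last coordinate of each of her audits by a fixed row $g$, she gains

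$$
\tfrac14w_1w_2\big((Ry)_g-x^\top Ry\big).
$$

This is at most $Q$. The same argument applies to player 2, so $(x,y)$ is a $5Q$-NE of $(R,C)$.

*Case 2: $w_i<\frac12$ for all $i\ge2$.* We first claim that $d_j\le8Q$ for all $j$. This follows from (10), except when $n=j=2$. In that case, $d_1\le8Q$ gives $\sigma_1(\bot)\ge1-\eta_1-16Q\ge\frac12$. The action $\bot$ pays exactly $\frac12$ when $n=2$, so (9) gives $d_2\le8Q$.

Consequently,

$$
s_j=\eta_j+O(Q)=O(\bar\eta),\qquad s_js_l=\eta_j\eta_l+O(\bar\eta Q),\qquad \sigma_1(\bot)=1-O(\bar\eta).
$$

Suppose that no pair $(p_j,p_l)$ with $j<l$ satisfies (2). Then

$$
\xi:=\sum_{j<l}s_js_lV(p_j,p_l)\le\sum_{j<l}\big(\bar\eta s_js_l+2d_js_l+2d_ls_j\big)=O(\bar\eta Q).
$$

Let $\pi_0',\pi_1',\pi_2'$ be the probabilities of $|S|=0$, $|S|=1$ and $|S|\ge2$ under $\sigma$. Any given set of players sends no message with probability $1-O(\bar\eta)$. Therefore

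$$
\pi_0,\ \pi_0'=1-O(\bar\eta),\qquad s_1\pi_1,\ s_1\pi_1'=X+O(\bar\eta Q),\qquad \pi_2,\ \pi_2'=Y+O(\bar\eta Q).
$$

The payoff table now gives

$$
\begin{aligned}
\tfrac12-u_1(\bot,\sigma_{-1})&\ge\frac{\pi_0'\pi_2}{2\pi_0}+\frac{\pi_2'}2-\xi\ \ge\ Y-O(\bar\eta Q),\\
s_1\big(\tfrac12-u_1(p_1,\sigma_{-1})\big)&\ge\frac{\pi_0's_1\pi_1}{2\pi_0}+\frac{s_1\pi_1'}2-\xi\ \ge\ X-O(\bar\eta Q).
\end{aligned}
$$

Player 1's best-response payoff is at least $\frac12$. It is also at least $u_1(\star,\sigma_{-1})=1-u_1(\bot,\sigma_{-1})$. Her regret is therefore at least

$$
\sigma_1(\bot)\big(1-2u_1(\bot,\sigma_{-1})\big)+s_1\big(\tfrac12-u_1(p_1,\sigma_{-1})\big)\ge2Y+X-O(\bar\eta Q)=(1-O(\bar\eta))Q.
$$

For sufficiently large $c_n$, this contradicts the assumption on $\sigma$. Hence some pair $(p_j,p_l)$ satisfies (2), and Theorem 5.7 turns it into a $5Q$-NE of $(R,C)$.

**The reduction.** Run the warm-start solver on each constructed game, stopping it at its time bound in case the promise fails. From each returned profile, compute the candidate $(x,y)$ of Case 1, if it is defined, and the decoder's output for every pair $(p_j,p_l)$. Return the candidate of least loss in $(R,C)$. At least one call satisfies the promise, so the result is a $5Q$-NE. ∎

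### A.7 Proof of Corollary 5.9

(a) The upper bound is Theorem 5.4(a). The lower bound is trivial if $Q(\eta)=0$ or $\bar\eta\ge1/c_n$. Otherwise, its failure would give $\epsilon_2^*\le5Q(\eta)$ by Theorem 5.8.

(b) Theorem 5.4(a), together with the option of ignoring the prediction, gives $\theta_2(\eta)\le\min\{\eta_1\eta_2,\epsilon_2^*\}$. Suppose that this minimum is positive. Take any rational $t\in(0,1/(2c_2)]$ with $5t^2\eta_1\eta_2<\epsilon_2^*$. Monotonicity and (a) give

$$
\theta_2(\eta)\ge\theta_2(t\eta)\ge t^2\eta_1\eta_2/2.
$$

Taking the supremum over $t$ yields $\theta_2(\eta)\ge\min\{\eta_1\eta_2/(8c_2^2),\ \epsilon_2^*/10\}$.

(c) The reduction of Theorem 5.8 increases the input size only polynomially. The claim follows from Rubinstein's theorem, stated in Section 4. ∎

### A.8 Proof of Corollary 6.1

The loss lies in $[0,1]$. Apply Hoeffding's inequality and a union bound to the maps $h^+$ with $h\in\mathcal H_r$. With probability at least $1-\delta$,

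$$
L_{\mathcal D}(h_S^+)\le\min_{h\in\mathcal H_r}L_{\mathcal D}(h^+)+\sqrt{2\ln(2|\mathcal H_r|/\delta)/m}.
$$

The loss bound in Theorem 5.4(a) also holds for real inputs, so $L_{\mathcal D}(h^+)\le W_{\mathcal D}(h)+2n^2/K$.

Finally, replace any $h\in\mathcal H$ by an element of $\mathcal H_r$ within distance $r$. This changes the vector of total variation errors by at most $r/2$ in $\ell_1$. The function $Q$ is $2n$-Lipschitz in $\ell_1$ on $[0,1]^n$, so $W_{\mathcal D}$ changes by at most $nr$. Combining the three estimates proves the claim. ∎
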